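\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rE}{\mathbb E}
\newcommand{\rI}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\BE}{\mathcal E}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{The Price of the Prior in Model-Free Posterior Sampling\\ for Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional posterior sampling with an optimistic prior has a regret bound of the same form as optimism with confidence sets, which suggests that the two principles are statistically equivalent. We show that they are not, and we determine the size of the gap. Let $\gamma\gtrsim\sqrt{T\ln|\cF|}$ bound the total overestimation by Q-functions that fit the past data, so that optimism has regret $O(\gamma)$. On one Bellman complete class $\cF$ with horizon two, and for all learning rates, every fixed prior has worst-case regret $\Omega(\gamma^{1/2}T^{1/2})$ and every schedule of optimistic priors has worst-case regret $\Omega(\gamma^{2/3}T^{1/3})$. Both rates are attained, the second up to logarithms. A periodic prior with no preference for high values closes the gap, and it needs no knowledge of the complexity of the MDP. We also show that Bellman rank does not bound the decoupling coefficient.
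\end{abstract}

\section{Introduction}

Most provably efficient exploration methods follow one of two principles. Optimism in the face of uncertainty (OFU) acts on the most favorable hypothesis that fits the data. Posterior sampling acts on a random hypothesis, weighted by a prior and by its fit. For general Q-function classes, the standard OFU method is GOLF \cite{golf}. Dann, Mohri, Zhang and Zimmert \cite{dmzz} gave a sampling counterpart, \emph{conditional posterior sampling}. They tilt the prior by $e^{\lambda v(f)}$, where $v(f)$ is the return that $f$ predicts, and prove a regret bound of order
\begin{equation}\label{eq:tradeoff}
\lambda\,\dc+T\ln|\cF|/\lambda ,
\end{equation}
where $\dc$ is their online decoupling coefficient. With $\lambda$ tuned to $\dc$, this matches the bound for GOLF. They take this as evidence that there is no statistical gap between the two principles.

The two guarantees differ in one respect. The coefficient $\dc$ depends on the unknown MDP, and GOLF does not need to know it. On each MDP, the regret of GOLF is at most a constant times the \emph{optimism budget} $\Gamma$, the largest total overestimation by a sequence of Q-functions that each fit the preceding data. The budget is $O(\sqrt{\dc\,T\ln|\cF|}+\dc)$ up to logarithms, and it can be much smaller. Can a sharper analysis or a better prior give posterior sampling the same guarantee?

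The table gives our answer. It lists the worst-case regret over MDPs with $\Gamma\le\gamma$ for the best prior in each family, up to logarithmic factors. The first two rows are matching upper and lower bounds.

\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Regret & At $\gamma\approx\sqrt T$\\
\midrule
Posterior sampling, best fixed prior & $\gamma^{1/2}T^{1/2}$ & $T^{3/4}$\\
Posterior sampling, best schedule of optimistic priors & $\gamma^{2/3}T^{1/3}$ & $T^{2/3}$\\
Posterior sampling, periodic non-monotone prior & $\gamma$ & $T^{1/2}$\\
OFU (GOLF) & $\gamma$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

In more detail, we contribute the following.
\begin{itemize}
\item We prove that every fixed prior obeys the trade-off \eqref{eq:tradeoff} for some $\lambda$, simultaneously for all values of the decoupling coefficient. The prior need not factorize or be optimistic.
\item We find the exact exponents for optimistic priors that change from episode to episode. This lower bound covers every choice of the stagewise priors and parameters in \cite{dmzz}.
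\item We construct a data-independent schedule of priors that matches the OFU guarantee on every MDP, up to a logarithmic factor and an additive $\sqrt T$ term.
\item We answer an open question of \cite{dmzz}: the decoupling coefficient can be exponential in the horizon when the Bellman rank is one.
\end{itemize}

\subsection{Further Related Work}

The optimistic tilt is closely related to feel-good Thompson sampling \cite{zhang}. It has since been used for broader problem classes \cite{az,gec} and in a maximization rule \cite{mex}, and high-probability bounds are now available \cite{lzg}. Liu, Wei and Zimmert \cite{lwz} remove optimism by solving a minimax problem in each round. Our schedule changes only the prior.

Earlier lower bounds that we know of concern a particular prior or make a different comparison. Zhang \cite{zhang} shows that a crowd of pessimistic functions defeats the untilted uniform prior. Our construction builds on that idea. Lower bounds for specific or poorly chosen priors appear in \cite{hb,liuli}, and for specific value-biased methods with preference feedback in \cite{liyan}. Foster et al.\ \cite{foster} separate posterior sampling from the estimation-to-decisions method. Lattimore and Szepesv\'ari \cite{ls} give problems on which OFU and Thompson sampling are both suboptimal. Trade-offs shaped like \eqref{eq:tradeoff} are known in model selection \cite{mz}, where they bind all algorithms. Here OFU escapes the trade-off. The idea that a sampler needs to be optimistic in only a fraction of the rounds is familiar from linear bandits \cite{ag}.

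\section{Setting and Notation}

\paragraph{Episodic MDP and function class.} We use the setting of \cite{dmzz} with a finite class and unit range. The agent plays $T\ge3$ episodes of length $H$ from a fixed state $x^1$, and observed rewards lie in $[0,1]$. It knows a finite class $\cF=\cF_1\times\dots\times\cF_H$ of Q-functions with values in $[0,1]$, and $\cF_{H+1}=\{0\}$. We write $f^h(x)=\max_af^h(x,a)$, $\pi_f$ for the greedy policy of $f$, and $\cT_h$ for the Bellman optimality operator. An MDP is \emph{admissible} if $\cT_h\cF_{h+1}\subseteq\cF_h$ for all $h$. This implies $Q^\star\in\cF$.

\paragraph{Additional notation.} Let $V^\pi$ be the expected return of $\pi$. Put
\[
v(f)=f^1(x^1),\qquad V^\star=v(Q^\star),\qquad e(f)=v(f)-V^{\pi_f},\qquad \BE_h(f)=f^h-\cT_hf^{h+1}.
\]
Telescoping gives, as in \cite{jiang},
\begin{equation}\label{eq:telescope}
\sum_{h}\rE_\pi\BE_h(f)\le v(f)-V^\pi,\qquad\text{with equality for }\pi=\pi_f .
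\end{equation}
For a sequence $f_1,f_2,\dots$, the in-sample error and the regret are
\[
I_t(f)=\sum_{s<t}\sum_{h}\rE_{\pi_{f_s}}\big[\BE_h(f)^2\big],\qquad
\Reg(T)=\sum_{t\le T}\big(V^\star-v(f_t)+e(f_t)\big).
\]
We set $\beta=2\ln|\cF|+H\ln(HT)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Conditional Posterior Sampling with General Priors}

Let $L_t^h(g,g')=\sum_{s<t}\big(g(x_s^h,a_s^h)-r_s^h-g'(x_s^{h+1})\big)^2$. In episode $t$ the algorithm plays $\pi_{f_t}$, where $f_t$ is drawn with probability proportional to
\begin{equation}\label{eq:posterior}
p_t(f)\prod_{h=1}^H\frac{\exp\big(-\eta_tL^h_t(f^h,f^{h+1})\big)}{\rE_{g\sim\nu^h}\exp\big(-\eta_tL_t^h(g,f^{h+1})\big)} .
\end{equation}
The priors $p_t$, learning rates $\eta_t>0$ and reference distributions $\nu^h$ are fixed before the first episode. All distributions have full support. We study two families.

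\paragraph{Fixed priors.} Here $p_t=p$ is any distribution on $\cF$, $\eta_t=\eta$ is any learning rate, and the $\nu^h$ are uniform.

\paragraph{Schedules.} Here $p_t(f)\propto e^{\psi_t(v(f))}\prod_h\nu^h(f^h)$, with arbitrary $\psi_t$, $\eta_t$ and $\nu^h$. A schedule is \emph{optimistic} if every $\psi_t$ is nondecreasing. The algorithm of \cite{dmzz} is the optimistic schedule $\psi_t(v)=\lambda v$, $\eta_t=\eta$. With uniform $\nu^h$ it is also a fixed prior.

\paragraph{The comb schedule.} Take $\nu^h$ uniform, $\eta_t=1/4$ and $L=\lceil\log_2T\rceil$. Let $\psi_t$ cycle through the $7L$ functions
\begin{equation}\label{eq:comb}
v\mapsto5\beta\;\rI\big\{\lfloor v/\delta\rfloor\equiv j \pmod 7\big\},\qquad\delta\in\{2^{-1},\dots,2^{-L}\},\quad j\in\{0,\dots,6\}.
\end{equation}
Each Q-function is favored in exactly one seventh of each cycle, whatever return it predicts. The schedule depends only on $|\cF|$, $H$ and $T$.

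\section{Regret under the Best Prior}

\paragraph{Structural complexity measures.} By \eqref{eq:telescope}, the online decoupling coefficient $\dc(\mu)$ of \cite{dmzz} is the least $K$ such that $\sum_{t\le T}[e(f_t)-\mu I_t(f_t)]\le K/(4\mu)$ for all sequences in $\cF$. We write $\dc=\sup_{\mu\le1}\dc(\mu)$. For uniform $\nu^h$, $\eta=1/10$ and $\psi_t(v)=\lambda v$, Theorem~1 of \cite{dmzz} states that on every admissible MDP
\begin{equation}\label{eq:dmzz}
\rE\Reg(T)\le10\lambda\,\dc\Big(\frac1{40\lambda}\Big)+\frac{2T\ln|\cF|+6H}{\lambda}+\frac2T .
\end{equation}
The next quantity is the one that analyses of OFU bound \cite{golf,xie}.

\begin{definition}[Optimism budget]\label{def:budget}
$\Gamma$ is the maximum of $\sum_{t\le n}e(f_t)$ over all $n\le T$ and all $f_1,\dots,f_n\in\cF$ with $I_t(f_t)\le\beta$ for every $t$.
\end{definition}

GOLF has expected regret at most $18\Gamma+1$ on every admissible MDP. We recall the argument in Appendix~\ref{app:conc}.

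\paragraph{Main lower bounds.} Fix integers $k\ge5+\ln T$ and $T\ge2k$. Appendix~\ref{app:class} constructs a class $\cF_{k,T}$ with $H=2$ and $k\le\ln|\cF_{k,T}|\le12k$. For $d\in[T]$, let $\mathcal M_d$ be the set of its admissible MDPs with
\[
\dc\le5d+3+\ln T\qquad\text{and}\qquad\Gamma\le12\sqrt{kT}+78kd .
\]

\begin{theorem}[Fixed priors]\label{thm:fixed}
For every fixed prior on $\cF_{k,T}$ and every learning rate, there is a $\lambda\ge1$ such that for all $d\in[T]$,
\[
\sup_{M\in\mathcal M_d}\rE\Reg(T)\ge2^{-17}\min\Big\{T,\ \lambda d+\frac{kT}{\lambda}\Big\}.
\]
\end{theorem}

\begin{theorem}[Optimistic schedules]\label{thm:monotone}
Let $2^{12}\sqrt{kT}\le\gamma\le T$. For every optimistic schedule on $\cF_{k,T}$, there is an admissible MDP with $\Gamma\le\gamma$ and
\[
\rE\Reg(T)\ge2^{-29}\,\gamma^{2/3}T^{1/3}.
\]
\end{theorem}

\paragraph{Main upper bounds.} These hold for every finite class and every horizon.

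\begin{theorem}\label{thm:upper}
(a) On every admissible MDP, the comb schedule has
\[
\rE\Reg(T)=O\big(\Gamma\ln T+\sqrt{H\beta T\ln T}\big).
\]
(b) For $\sqrt{H\beta T}\le\gamma\le T$, there is an optimistic schedule with $\rE\Reg(T)=O(\gamma^{2/3}T^{1/3}\ln^2T)$ on every admissible MDP with $\Gamma\le\gamma$.
\end{theorem}

\subsection{The Optimism Budget and Other Complexity Measures}

\paragraph{Decoupling coefficient.} Each of the two measures bounds the other, but passing from $\Gamma$ to $\dc$ and back turns $\Gamma$ into $\sqrt{\Gamma T}$.

\begin{proposition}\label{prop:budget}
Let $j$ be a positive integer and $U\subseteq[T]$. If $I_t(f_t)\le j\beta$ for all $t\in U$, then $\sum_{t\in U}e(f_t)_+\le j\Gamma$. Moreover,
\[
\Gamma\le\sqrt{\dc\,\beta T}+\dc/2\qquad\text{and}\qquad\dc(\mu)\le4(\mu+1/\beta)\,\Gamma .
\]
\end{proposition}

\paragraph{Bellman rank.} The Bellman rank of \cite{jiang} is the largest rank, over $h$, of the matrix with entries $\rE_{x^h\sim\pi_{f'}}[\BE_h(f)(x^h,\pi_f(x^h))]$, indexed by $f',f\in\cF$. Dann et al.\ ask whether it controls $\dc$. An example due to Dann \cite[Appendix B]{az} shows that it does not control the Q-type rank, but a large Q-type rank does not force a large $\dc$. We show that it controls neither $\dc$ nor $\Gamma$.

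\begin{proposition}\label{prop:rank}
Let $A,H\ge2$ and $n=\min\{T,(A-1)A^{H-1}\}$. There are a class with $\ln|\cF|=O(H\ln A)$ and an admissible MDP with $A$ actions and Bellman rank one such that $\Gamma\ge n$, and $\dc(\mu)\ge2\mu n$ for all $\mu\le1$.
\end{proposition}

\subsection{Interpretation of the Theorems}

\begin{corollary}
Let $2^{12}\sqrt{kT}\le\gamma\le T$. Over the admissible MDPs for $\cF_{k,T}$ with $\Gamma\le\gamma$, the worst-case regret of the best fixed prior is $\Theta(\sqrt{\gamma T})$, while that of GOLF is $O(\gamma)$.
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:fixed} with $d=\lfloor2^{-12}\gamma/k\rfloor$ and use $\lambda d+kT/\lambda\ge2\sqrt{dkT}$. For the upper bound, insert Proposition~\ref{prop:budget} into \eqref{eq:dmzz} and take $\lambda=\beta\sqrt{T/\gamma}$.
\end{proof}

The prior here may depend on $\gamma$, so the gap persists when the complexity of the problem is known. When it is unknown, the gap is larger. Take $k=\lceil5+\ln T\rceil$. A fixed prior with regret $\tilde O(\sqrt T)$ on $\mathcal M_1$ must have $\lambda=\tilde\Omega(\sqrt T)$. It then has regret $\tilde\Omega(T)$ on $\mathcal M_{\lceil\sqrt T\rceil}$. GOLF and the comb schedule have regret $\tilde O(\sqrt T)$ on both sets.

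Theorem~\ref{thm:fixed} also shows that the prior of \cite{dmzz} is the right fixed prior. By \eqref{eq:dmzz}, the tilt $e^{\lambda v}$ meets the lower bound up to a constant for all $d\ge\ln T$ at once. To go further, the prior must vary with time. By Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:budget}, the comb schedule has regret $\tilde O(\sqrt{(\dc+H)\beta T}+\dc)$ without knowing $\dc$.

\section{Proof Overview}

In the hard class, the first transition leads to a region of the state space that determines what each function in $\cF_2$ predicts. A prior on $\cF$ cannot know this region. We can therefore give the wrong predictions to functions of high prior mass and the right ones to a function of low mass. The posterior then behaves like the maximizer of a score
\[
\phi(\text{predicted return})-(\text{squared loss}),
\]
with ties broken against $Q^\star$. The function $\phi$ summarizes the prior and the learning rate.

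Two kinds of rival compete with $Q^\star$. \emph{Cautious} rivals predict $V^\star-\Delta$ and earn exactly that, so playing them never refutes them. They also fit the noise of the optimal action, which gains them order $k$ in loss. To beat them, $\phi$ needs slope of order $k/\Delta$ near $V^\star$. \emph{Far} rivals predict a high return for one of $d$ useless actions. OFU discards each such action after $O(k)$ plays, but the score keeps it until its loss exceeds the rise of $\phi$. A fixed $\phi$ must be steep wherever $V^\star$ might lie, so it rises by order $k/\Delta$. The regret is therefore of order at least $\min\{T\Delta,\,dk/\Delta\}$.

An optimistic schedule can be steep on a short interval and move that interval over time. We add $d'$ \emph{near} rivals, which predict $V^\star$ and earn $V^\star-2\Delta$. Refuting them takes order $d'k/\Delta^2$ episodes in which the steep interval covers $V^\star$. A nondecreasing $\phi$ with a small total rise covers few values at a time, so some value of $V^\star$ is covered too rarely.

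The comb avoids both obstacles. Its range is $O(\beta)$, so every sample fits the data and the total overestimation is $O(\Gamma)$. Yet at every scale $\delta$, once per cycle, it ranks $V^\star$ above all values in $[V^\star-6\delta,V^\star-\delta]$. Those episodes supply the data that refute pessimistic functions.

\section{Conclusion}

Conditional posterior sampling is polynomially worse than OFU for every fixed prior and every optimistic schedule, and we have found the exponents in both cases. A non-monotone schedule removes the gap. Our lower bounds concern the posterior \eqref{eq:posterior} with data-independent priors, and they use a class built for the purpose. We do not know whether the gap occurs for linear classes. We also do not address the cost of sampling.

\appendix

\section{Full Proofs of the Lower Bounds}

\subsection{The Hard Class}\label{app:class}

\paragraph{Functions.} Let $\bar m$ be the largest power of two with $k\bar m^2\le T/2$. Let $G_0$ be the set of multiples of $1/(256\bar m)$ in $[0,1]$, and let $G=G_0\cap[1/4,3/4]$. The actions are
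\[
\mathcal A=\{\star,\circ,a_1,\dots,a_T,\bar a_1,\dots,\bar a_T\}.
\]
A \emph{table} is a map $\rho:[k]\times\mathcal A\to G_0$ for which $\max_a\rho(y,a)$ equals the same number $u_\rho\in G$ for all $y$. Put $B=8^k$ and $\Theta=[B^5]$. An \emph{assignment} $z$ gives a table $z_\theta$ to each label $\theta\in\Theta$.

The only state at step 1 is $x^1$. The states at step 2 are the pairs $(z,y)$ of an assignment and an index $y\in[k]$. Let $\cF_1$ consist of the constants $v\in G$, and let $\cF_2$ consist of the functions
\[
g_\theta\big((z,y),a\big)=z_\theta(y,a),\qquad\theta\in\Theta .
\]
This defines $\cF_{k,T}$, whose members we write as $(v,\theta)$. From $k\ge5+\ln T$ we get
\[
|G|\le129T\le e^k,\qquad B\ge64T|G|,\qquad k\le\ln|\cF_{k,T}|\le12k,\qquad\beta\le26k .
\]

\paragraph{MDPs.} Choose a power of two $m\le\bar m$ and a level $u\in G$. Put
\[
\Delta=\frac1{256m},\qquad n_0=km^2\le\frac T2,\qquad\alpha=2^{-12}k .
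\]
The \emph{true table} $\rho^\star$ has, for every $y$, the entries $u$ at $\star$, $u-\Delta$ at $\circ$, $u-2\Delta$ at each $a_i$, and $0$ at each $\bar a_j$. Write $\rho[a\mapsto x]$ for $\rho$ with all entries at $a$ replaced by $x$. There are three kinds of rival table.
\begin{itemize}
\item \emph{Cautious}, used when $u-\Delta\in G$. For $\sigma\in\{\pm1\}^k$, the table $\rho_\sigma$ equals $\rho^\star$ except that $\rho_\sigma(y,\star)=u-(3+\sigma_y)\Delta$. Its level is $u-\Delta$ and its greedy action is $\circ$.
\item \emph{Near}. The table $\rho_\sigma[a_i\mapsto u]$ has level $u$ and greedy action $a_i$.
\item \emph{Far}, for a chosen $w\in G$ with $w\ge u+1/4$. For $\rho$ equal to $\rho^\star$ or to some $\rho_\sigma$, the table $\rho[\bar a_j\mapsto w]$ has level $w$ and greedy action $\bar a_j$.
\end{itemize}
There are at most $4T2^k<B$ rivals. Each greedy action is unique and does not depend on $y$.

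An assignment $z$ has \emph{type} $(d,d')$ if one label $\theta^\star$ receives $\rho^\star$ and all other labels receive rivals with $j\le d$ and $i\le d'$. It defines an MDP as follows. Step 1 pays nothing and moves to $(z,y)$ with $y$ uniform, whatever the action. At $(z,y)$, action $\star$ pays $u+\chi/4$ for an independent uniform sign $\chi$, and every other action $a$ pays exactly $\rho^\star(y,a)$. At unreachable states the reward is given by $g_{\theta^\star}$. The MDP is admissible, because $\cT_20=g_{\theta^\star}$ and $\cT_1g_\theta=u_{z_\theta}\in G$. We write $N_t(a)$ for the number of plays of $a$ at step 2 before episode $t$.

\begin{lemma}\label{lem:complexity}
An MDP of type $(d,d')$ has $\Gamma\le12\sqrt{kT}+78kd+3400\,kmd'$ and $\dc\le5(d+d')+3+\ln T$.
\end{lemma}
\begin{proof}
Let $f_t=(v,\theta)$ have greedy action $a$, and put $\xi_t=v-u_{z_\theta}\le1/2$. Then
\[
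e(f_t)=\xi_t+\epsilon_a,\qquad I_t(f_t)\ge(t-1)\xi_t^2+N_t(a)\epsilon_a^2,
\]
where $\epsilon_\star=\epsilon_\circ=0$, $\epsilon_{a_i}=2\Delta$ and $\epsilon_{\bar a_j}=w\in[1/2,3/4]$.

Suppose $I_t(f_t)\le\beta$ for all $t$. Then $\sum_t\xi_t\le1+2\sqrt{\beta T}$, and an action with $\epsilon_a>0$ contributes at most $\epsilon_a+\beta/\epsilon_a$ in total. Together with $\beta\le26k$, this bounds $\Gamma$.

For an arbitrary sequence, $\sum_t[\xi_t-\mu(t-1)\xi_t^2]\le1/2+(1+\ln T)/(4\mu)$. An action with $\epsilon_a>0$ that is used $n$ times contributes $n\epsilon_a-\mu\epsilon_a^2n(n-1)/2\le\epsilon_a+1/(2\mu)$. Multiplying by $4\mu\le4$ bounds $\dc$.
\end{proof}

\paragraph{The posterior.} Let $\ell_t(\rho)$ be the squared loss of $\rho$ at step 2 before episode $t$, minus that of $\rho^\star$. The step-2 denominator in \eqref{eq:posterior} does not depend on $f$. Hence a pair $(v,\theta)$ with $z_\theta=\rho$ is drawn with probability proportional to
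\begin{equation}\label{eq:weight}
\frac{p_t(v,\theta)}{Z_t(u_\rho)}\,e^{-\eta_t[(t-1)(v-u_\rho)^2+\ell_t(\rho)]},\qquad
Z_t(x)=\sum_{v'\in G}\nu^1(v')e^{-\eta_t(t-1)(v'-x)^2}.
\end{equation}
Since $4\Delta^2=\alpha/(4n_0)$ and $w\le1$,
\begin{equation}\label{eq:losses}
\ell_t(\rho_\sigma[a_i\mapsto u])=\ell_t(\rho_\sigma)+\frac{\alpha N_t(a_i)}{4n_0},\qquad
\ell_t(\rho[\bar a_j\mapsto w])\le\ell_t(\rho)+N_t(\bar a_j).
\end{equation}
The next lemma says that some cautious table overfits. This is why a large learning rate does not help.

\begin{lemma}\label{lem:overfit}
There is an event $E$ of probability at least $1/32$ on which $\min_\sigma\ell_t(\rho_\sigma)\le-\alpha$ for every $t$ with $N_t(\star)=n_0$.
\end{lemma}
\begin{proof}
The action at step 2 is determined before $y$ is drawn. We may therefore draw the pairs $(y,\chi)$ for the successive plays of $\star$ in advance, as an i.i.d.\ sequence. Among the first $n_0$ pairs, let $X_y$ be the sum of the signs with index $y$, and put $Y=\sum_y|X_y|$.

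We have $\rE X_y^2=m^2$ and $\rE X_y^4\le m^2+3m^4\le4m^4$, so H\"older's inequality gives $\rE|X_y|\ge m/2$. Thus $\rE Y\ge km/2$, while $\rE Y^2\le k^2m^2$. By the Paley--Zygmund inequality, $\Pr(Y\ge km/4)\ge1/16$. Flipping all signs preserves $Y$, so the event $E=\{Y\ge km/4,\ \sum_yX_y\le0\}$ has probability at least $1/32$.

Choose $\sigma$ with $\sigma_yX_y=-|X_y|$. On $E$, when $N_t(\star)=n_0$,
\[
\ell_t(\rho_\sigma)\le16n_0\Delta^2+\frac\Delta2\sum_y(3+\sigma_y)X_y\le2^{-12}k-2^{-11}k=-\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Reduction to a score.} For $v\in G$, let $\Theta_v$ be a set of $B^4$ labels with the largest values of $p(v,\theta)$. Define
\[
\phi(v)=\frac1\eta\ln\min_{\theta\in\Theta_v}p(v,\theta),\qquad
S_t(v,\rho)=\phi(v)-(t-1)(v-u_\rho)^2-\ell_t(\rho).
\]
The function $\phi$ depends only on $p$ and $\eta$.

Given $\rho^\star$ and a nonempty list of rivals, build $z$ as follows. For each $v\in G$ and each listed rival, give that rival to $B^2$ unused labels of $\Theta_v$. This is possible because at most $|G|B^3\le B^4$ labels are used in all. Choose $\theta^\star$ outside $\bigcup_v\Theta_v$, which has fewer than $B^5$ elements. Give any listed rival to the remaining labels.

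Call episode $t$ \emph{irregular} if $\star$ is played although $\max_vS_t(v,\rho^\star)\le S:=S_t(v',\rho)$ for some $v'\in G$ and some listed rival $\rho$. Since $\nu^1$ is uniform, $1/|G|\le Z_t\le1$ on $G$. In this situation the label $\theta^\star$ has total weight at most $|G|^2e^{\eta S}$ in \eqref{eq:weight}, while $\rho$ has weight at least $B^2e^{\eta S}$. So each episode is irregular with probability at most $|G|^2/B^2\le1/(64T)$. With probability at least $63/64$, no episode is irregular.

For each power of two $m\le\bar m$, put $s=km/64$ and let $w_m$ maximize $\phi(v)-sv$ over $G$. Then $\phi(v)\le\phi(w_m)+s(u-w_m)+s(v-u)$ for all $v\in G$. Maximizing a quadratic in $v-u$ gives, for $t\ge2$,
\begin{equation}\label{eq:truth}
\max_vS_t(v,\rho^\star)\le\phi(w_m)+s(u-w_m)+\frac{s^2}{4(t-1)} .
\end{equation}
Call $m$ \emph{low} if $w_m<1/2$ and \emph{high} otherwise. Let $R(d)$ denote the supremum in the theorem.

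\paragraph{If $m$ is low.} Take $u=w_m+\Delta$ and list the cautious tables. The MDP has type $(0,0)$, so it lies in every $\mathcal M_d$ by Lemma~\ref{lem:complexity}. When $N_t(\star)=n_0$ we have $t-1\ge n_0$, and the right side of \eqref{eq:truth} is at most $\phi(w_m)+2^{-14}k+2^{-14}k$. On $E$, some $\sigma$ has $S_t(w_m,\rho_\sigma)\ge\phi(w_m)+2^{-12}k$, so a further play of $\star$ would be irregular. With probability at least $1/64$, therefore, $\star$ is played at most $n_0\le T/2$ times. Every other episode loses $\Delta$. Hence
\begin{equation}\label{eq:low}
R(d)\ge2^{-15}\,T/m\qquad\text{for all }d .
\end{equation}

\paragraph{If $m$ is high.} Take $u=1/4$ and $w=w_m$, and list the tables $\rho^\star[\bar a_j\mapsto w]$ for $j\le d$. The MDP lies in $\mathcal M_d$. For $t-1\ge2s$, the right side of \eqref{eq:truth} is at most $\phi(w)-s/8$. By \eqref{eq:losses}, the $j$th rival has score at least $\phi(w)-N_t(\bar a_j)$ at $v'=w$.

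Suppose no episode is irregular. Either every $\bar a_j$ with $j\le d$ is played more than $s/8$ times, or $\star$ is played only during the first $\lceil2s\rceil\le T/2$ episodes. So the actions $\bar a_j$ are played at least $\min\{ds/8,T/2\}$ times, and each play loses $1/4$. Hence
\begin{equation}\label{eq:high}
R(d)\ge2^{-12}\min\{kmd,\,T\}\qquad\text{for all }d .
\end{equation}

\paragraph{Choice of $\lambda$.} If $m=1$ is low, \eqref{eq:low} proves the theorem with any $\lambda$. Otherwise let $m$ be the largest high value and put $\lambda=km$. Then \eqref{eq:high} gives $R(d)\ge2^{-12}\min\{\lambda d,T\}$. If $m<\bar m$, then $2m$ is low, and \eqref{eq:low} gives $R(d)\ge2^{-16}kT/\lambda$. If $m=\bar m$, then $T<8km^2$, so $kT/\lambda\le8\lambda d$. The theorem follows in both cases.\qed

\subsection{Proof of Theorem~\ref{thm:monotone}}

\paragraph{Reduction to a score.} Sum \eqref{eq:weight} over $v$. A label $\theta$ with $z_\theta=\rho$ is drawn with probability proportional to $\nu^2(\theta)e^{\eta_tS_t(\rho)}$, where
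\[
S_t(\rho)=\phi_t(u_\rho)-\ell_t(\rho),\qquad
\phi_t(x)=\frac1{\eta_t}\ln\rE_{v\sim q_x}e^{\psi_t(v)},\qquad
q_x(v)\propto\nu^1(v)e^{-\eta_t(t-1)(v-x)^2}.
\]
The derivative of $\rE_{q_x}e^{\psi_t}$ in $x$ is $2\eta_t(t-1)\operatorname{Cov}_{q_x}(v,e^{\psi_t(v)})\ge0$. So $\phi_t$ is nondecreasing. It depends neither on the MDP nor on the data.

\paragraph{Parameters.} Put $\gamma_0=2^{-12}\gamma$, so that $\sqrt{kT}\le\gamma_0\le2^{-12}T$. Let $m$ be the power of two with $\frac14(T/\gamma_0)^{2/3}<m\le\frac12(T/\gamma_0)^{2/3}$. Then $m\ge1$ and $km^2\le\frac k4(T/k)^{2/3}\le T/4$. Hence $m\le\bar m$ and $km\le\gamma_0$. Set
\[
d=\Big\lfloor\frac{\gamma_0}{k}\Big\rfloor,\qquad d'=\Big\lfloor\frac{\gamma_0}{km}\Big\rfloor,\qquad w=\frac34,\qquad b=\frac{32m\alpha n_0d'}{T}.
\]
By Lemma~\ref{lem:complexity}, every MDP of type $(d,d')$ has $\Gamma\le3490\gamma_0\le\gamma$.

\paragraph{Choice of the level.} Consider the $64m$ levels $u=1/4+i\Delta$ with $i\in[64m]$. Call $u$ \emph{open} at time $t$ if
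\[
\phi_t(u)-\phi_t(u-\Delta)>\alpha/2\qquad\text{and}\qquad\phi_t(w)-\phi_t(u)<b-\alpha/2 .
\]
Suppose $r\ge1$ levels are open at time $t$, and let $u$ be the lowest. Monotonicity gives $(r-1)\alpha/2\le\phi_t(w)-\phi_t(u)$, so $r\le2b/\alpha$. Hence some level is open in at most $2bT/(64m\alpha)=n_0d'$ episodes. Fix this level as $u$.

\paragraph{Choice of the assignment.} Order the labels by increasing $\nu^2$. Give the first label to $\rho^\star$ (rank 0). Next give $B$ labels to each near table with $i\le d'$ (rank 1). At most $B^2$ labels have now been used. Distribute the rest among the cautious tables and the tables $\rho_\sigma[\bar a_j\mapsto w]$ with $j\le d$ (rank 2), so that each receives at least $B^3$.

Call an episode \emph{irregular} if some table of higher rank than the sampled table has at least its score. The labels of rank at most 1 whose score is matched by a table of rank 2 have total probability at most $B^2/B^3$. If a table of rank 1 matches the score of $\rho^\star$, then $\theta^\star$ has probability at most $1/B$. So each episode is irregular with probability at most $2/B\le1/(64T)$. With probability at least $1/64$, the event $E$ holds and no episode is irregular. We work on this event.

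\paragraph{The regret.} Suppose that $\star$ is played more than $n_0$ times and that some $\bar a_j$ with $j\le d$ is played at most $b$ times. We derive a contradiction.

At play number $n_0+1$ of $\star$, every table of rank 1 has a lower score than $\rho^\star$, and thus has $\ell_t>0$. Lemma~\ref{lem:overfit} and \eqref{eq:losses} give $N_t(a_i)>4n_0$ for all $i\le d'$. So there are at least $2n_0d'$ episodes $t$ in which some $a_i$ with $N_t(a_i)\ge2n_0$ is played.

In such an episode the sampled table is some $\rho_\sigma[a_i\mapsto u]$, and its score is at most $\phi_t(u)-\ell_t(\rho_\sigma)-\alpha/2$. This score exceeds both
\[
S_t(\rho_\sigma)=\phi_t(u-\Delta)-\ell_t(\rho_\sigma)\qquad\text{and}\qquad
S_t(\rho_\sigma[\bar a_j\mapsto w])\ge\phi_t(w)-\ell_t(\rho_\sigma)-b .
\]
So $u$ is open in at least $2n_0d'$ episodes, contrary to its choice.

Therefore $\star$ is played at most $T/2$ times, or all $d$ far actions are played more than $b$ times. Every action other than $\star$ loses at least $\Delta$, and a far action loses at least $1/4$. Using $d\ge\gamma_0/(2k)$ and $d'\ge\gamma_0/(2km)$,
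\[
\Reg(T)\ge\min\Big\{\frac{T\Delta}2,\frac{db}4\Big\}\ge\min\Big\{\frac{T}{2^9m},\frac{\gamma_0^2m^2}{2^{11}T}\Big\}\ge2^{-15}\gamma_0^{2/3}T^{1/3}=2^{-23}\gamma^{2/3}T^{1/3}.
\]
Multiplying by the probability $1/64$ completes the proof.\qed

\section{Full Proof of Theorem~\ref{thm:upper}}

\subsection{Concentration}\label{app:conc}

The next lemma is a high-probability form of the excess loss argument in \cite{dmzz}.

\begin{lemma}\label{lem:conc}
Run a schedule with uniform $\nu^h$ and $\eta_t=1/4$ on an admissible MDP. With probability at least $1-2/T$, for all $t\le T$,
\begin{equation}\label{eq:sample}
0\le I_t(f_t)/9\le4\beta+\psi_t(v(f_t))-\psi_t(V^\star).
\end{equation}
\end{lemma}
\begin{proof}
Fix $h$, $g\in\cF_h$ and $g'\in\cF_{h+1}$, and put $\BE=g-\cT_hg'$. The difference $X_t^h(g,g')=L_t^h(g,g')-L_t^h(\cT_hg',g')$ has increments
\[
X=\BE^2+2\BE\cdot\big(\cT_hg'-r^h-g'(x^{h+1})\big).
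\]
Given $(x^h,a^h)$, the variable $X/4$ has mean $\BE^2/4$ and lies in an interval of length $|\BE|\le1$. By Hoeffding's lemma, $\rE[e^{-X/4}\mid x^h,a^h]\le e^{-\BE^2/8}\le1-\BE^2/9$.

It follows that $\exp\big(\frac19\sum_{s<t}\rE_{\pi_{f_s}}[\BE^2]-\frac14X_t^h\big)$ is a supermartingale. Put $\beta_h=\ln(HT|\cF_h||\cF_{h+1}|)$, so that $\sum_h\beta_h\le\beta$. Ville's inequality and a union bound show that, with probability at least $1-1/T$,
\begin{equation}\label{eq:ville}
\tfrac14X_t^h(g,g')\ge\tfrac19\textstyle\sum_{s<t}\rE_{\pi_{f_s}}[\BE^2]-\beta_h\qquad\text{for all }t,h,g,g' .
\end{equation}

Replacing $L_t^h$ by $X_t^h$ leaves each ratio in \eqref{eq:posterior} unchanged. After this replacement the $h$th denominator lies in $[1/|\cF_h|,e^{\beta_h}]$, by admissibility and \eqref{eq:ville}. So the logarithm of the product in \eqref{eq:posterior} is at least $-\beta$ at $Q^\star$, and at most $\beta+\ln|\cF|-I_t(f)/9$ at any $f$. Except with probability $T^{-2}$, the weight of $f_t$ is at least $1/(|\cF|T^2)$ times that of $Q^\star$. Since $2\ln|\cF|+2\ln T\le2\beta$, this gives \eqref{eq:sample}.
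\end{proof}

GOLF maximizes $v(f)$ subject to $L_t^h(f^h,f^{h+1})\le\min_{g\in\cF_h}L^h_t(g,f^{h+1})+4\beta_h$ for all $h$. Inequality \eqref{eq:ville} holds for any rule that selects $f_t$. It shows that $Q^\star$ is feasible and that $I_t(f_t)\le18\beta$. Proposition~\ref{prop:budget} then gives $\rE\Reg(T)\le18\Gamma+1$.

\subsection{A Bound for Periodic Schedules}

Say that $\psi$ is \emph{aligned} with $(u,\delta)$ if
\[
\psi(v)\le\psi(u)-5\beta\ \text{ for }v\in[u-6\delta,u-\delta],\qquad
\psi(v)\le\psi(u)+5\beta\,\frac{(v-u)_+}{\delta}\ \text{ for all }v .
\]

\begin{lemma}\label{lem:periodic}
Let $J,L$ be positive integers. Take uniform $\nu^h$ and $\eta_t=1/4$, and let $\psi_t$ cycle through $P$ functions with values in $[0,5J\beta]$. Suppose that
\begin{enumerate}
\item[(i)] each function satisfies $\psi(v)\le\psi(v')+5\beta$ whenever $v\le v'$;
\item[(ii)] for each $u\in[0,1]$ and $\delta\in\{2^{-1},\dots,2^{-L}\}$, one of the functions is aligned with $(u,\delta)$.
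\end{enumerate}
Then on every admissible MDP,
\[
\rE\Reg(T)=O\big(J\Gamma+P\min\{J,L^2\}\,\Gamma+\sqrt{PH\beta T}+2^{-L}T\big).
\]
\end{lemma}
\begin{proof}
The failure of \eqref{eq:sample} costs at most $2$ in expectation, so assume that it holds. Write $v_t=v(f_t)$ and $e_t=e(f_t)$. Then $I_t(f_t)\le81J\beta$, and Proposition~\ref{prop:budget} gives $\sum_t(e_t)_+\le81J\Gamma$. Define
\[
D_t=\max\{V^\star-v(f):f\in\cF,\ I_t(f)\le81\beta\}\in[0,1].
\]
This sequence is nonincreasing. If $v_t\le V^\star$, then (i) and \eqref{eq:sample} give $I_t(f_t)\le81\beta$. Hence $V^\star-v_t\le D_t$ for all $t$, and
\[
\Reg(T)\le81J\Gamma+\textstyle\sum_tD_t .
\]

\emph{Length of a phase.} Fix $\delta\in\{2^{-1},\dots,2^{-L}\}$. The episodes with $3\delta<D_t\le6\delta$ form an interval, which we call a phase. Let $n_\delta$ be its length. At least $\lfloor n_\delta/P\rfloor$ of its episodes are aligned with $(V^\star,\delta)$. In these, $v_t\ge V^\star-6\delta$, and \eqref{eq:sample} excludes $v_t\in[V^\star-6\delta,V^\star-\delta]$. So $v_t>V^\star-\delta$.

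Call such an episode \emph{useful} if $V^{\pi_{f_t}}\ge V^\star-2\delta$ and \emph{wasted} otherwise. Let $W_\delta$ count the wasted ones. Let $t'$ be the last episode of the phase and let $f$ attain $D_{t'}$. A useful episode $t<t'$ has $V^{\pi_{f_t}}-v(f)>\delta$. By \eqref{eq:telescope} and the Cauchy--Schwarz inequality, it contributes at least $\delta^2/H$ to $I_{t'}(f)\le81\beta$. Therefore
\[
n_\delta\le P\big(W_\delta+81H\beta/\delta^2+2\big)\le P\big(W_\delta+83H\beta/\delta^2\big).
\]

\emph{Wasted episodes.} A wasted episode has $e_t>\delta$. The phases are disjoint, so $\sum_\delta\delta W_\delta\le81J\Gamma$.

A wasted episode also has $e_t>v_t-V^\star$. Alignment and \eqref{eq:sample} then give $I_t(f_t)\le81\beta e_t/\delta$. For $i\in[L]$, apply Proposition~\ref{prop:budget} with $j=81\cdot2^i$ to the wasted episodes of the phase with $2^{i-1}\delta<e_t\le2^i\delta$. There are at most $162\Gamma/\delta$ of them. Since $e_t\le1$, these ranges cover all wasted episodes. So we also have $\sum_\delta\delta W_\delta\le162L^2\Gamma$.

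\emph{Summation.} Put $\delta_0=\sqrt{PH\beta/T}$. Episodes outside the phases with $\delta\ge\delta_0$ have $D_t\le6\delta_0+3\cdot2^{-L}$. Hence
\[
\sum_tD_t\le(6\delta_0+3\cdot2^{-L})T+6P\sum_\delta\delta W_\delta+\frac{996\,PH\beta}{\delta_0},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The functions \eqref{eq:comb} satisfy (i), with $J=1$ and $P=7L$. For (ii), take $j\equiv\lfloor u/\delta\rfloor$. Then $\psi$ is maximal at $u$. It vanishes on $[u-6\delta,u-\delta]$, because there $\lfloor u/\delta\rfloor-\lfloor v/\delta\rfloor\in\{1,\dots,6\}$. Lemma~\ref{lem:periodic} gives the claim.

(b) Put $r=T/\gamma$, $J=1+\lceil r^{1/3}\rceil$ and $L=1+\lceil\frac23\log_2r\rceil$. Cycle through the ramps
\[
v\mapsto5\beta\min\Big\{J,\Big(\frac v\delta-j(J-1)+1\Big)_+\Big\},\qquad
\delta\in\{2^{-1},\dots,2^{-L}\},\quad j=0,\dots,\Big\lfloor\frac1{(J-1)\delta}\Big\rfloor .
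\]
They are nondecreasing, so the schedule is optimistic and (i) holds. For (ii), take $j=\lfloor u/((J-1)\delta)\rfloor$. The inner expression at $u$ then lies in $[1,J)$, which gives both alignment conditions. The period is $P\le L+2^{L+1}/(J-1)=O(r^{1/3})$. Since $\Gamma\le\gamma$ and $\sqrt{H\beta T}\le\gamma$, each term in Lemma~\ref{lem:periodic} is $O(\gamma r^{1/3}L^2)=O(\gamma^{2/3}T^{1/3}\ln^2T)$.
\end{proof}

\section{Proofs for the Complexity Measures}

\subsection{Proof of Proposition~\ref{prop:budget} (Decoupling Coefficient)}

We use bucketing, as in \cite{rvr,dmzz}. Go through the $t\in U$ with $e(f_t)>0$ in increasing order. Put each into one of $j$ buckets, choosing the bucket whose current members contribute least to $I_t(f_t)$. That contribution is at most $\beta$. Each bucket is thus a sequence allowed in Definition~\ref{def:budget}, which proves the first claim.

Pad a sequence that attains $\Gamma$ with copies of $Q^\star$. This gives $\Gamma\le\mu\beta T+\dc/(4\mu)$ for all $\mu\le1$, and optimizing over $\mu$ gives the bound on $\Gamma$.

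In the sum that defines $\dc(\mu)$, terms with $I_t(f_t)>1/\mu$ are negative because $e(f_t)\le1$. By the first claim, the other terms add up to at most $\lceil1/(\mu\beta)\rceil\Gamma$. Multiplying by $4\mu$ gives the bound on $\dc(\mu)$.\qed

\subsection{Proof of Proposition~\ref{prop:rank} (Bellman Rank)}

The states at step $h$ are the words $x\in[A]^{h-1}$. An action appends its letter to the word, and all rewards are zero. Put $\epsilon=(2HT)^{-1/2}$. For $h<H$, let $\cF_h$ consist of the constants $0$ and $1$ and the functions $g_a(x,a')=1-\epsilon\,\rI\{a'\ne a\}$ for $a\in[A]$. Let $\cF_H$ consist of $0$ and, for each $\omega\in[A]^H$ with $\omega_H\ne1$, the function
\[
g_\omega(x,a)=\begin{cases}\rI\{a=\omega_H\}&\text{if $x$ is a prefix of $\omega$,}\\ \rI\{a=1\}&\text{otherwise.}\end{cases}
\]
Then $\ln|\cF|=O(H\ln A)$.

For every function in these classes, the maximum over actions equals $0$ at all states or $1$ at all states. So every Bellman backup is one of the two constants, and the MDP is admissible. For the same reason, $\BE_h(f)(x,\pi_f(x))$ does not depend on $x$. The matrices that define the Bellman rank therefore have identical rows. They are not all zero, so the rank is one.

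The function $f_\omega=(g_{\omega_1},\dots,g_{\omega_{H-1}},g_\omega)$ plays the word $\omega$ and has $e(f_\omega)=1$. Along any other word $\omega'$ with $\omega'_H\ne1$, its residuals are at most $\epsilon$ in absolute value for $h<H$, and zero for $h=H$. A sequence of $n$ distinct functions $f_\omega$ thus has $I_t(f_t)\le TH\epsilon^2=1/2$, which gives $\Gamma\ge n$. Padded with $Q^\star$, it has $\sum_t[e(f_t)-\mu I_t(f_t)]\ge n/2$ for $\mu\le1$, which gives $\dc(\mu)\ge2\mu n$.\qed

\end{document}
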